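# Leontief Equilibria in Budget-Aggregation Games: An Elementary Proof of Polynomial-Time Computability

Claude

*Autonomous unpublished manuscript*

## Abstract

In a budget-aggregation game, each agent spreads her share of a common budget over public projects. Becker, Fries, Greger, and Segal-Halevi (2025) used a variant of the ellipsoid method to show that, for Leontief utilities with rational valuations, an exact Nash equilibrium can be computed in time polynomial in the binary length of the input. We give an elementary proof of their theorem. The algorithm keeps a cap for each project and repeats two operations: one agent shifts money between two projects, or one cap is raised. The only outside result we use is that a maximum flow can be computed in polynomial time, and it is applied once. The proof also covers unequal rational shares written in binary.

## 1 Introduction

One way to let citizens decide on a public budget is to hand each of them an equal share to spend on projects. A citizen's best use of her share depends on what the others do, so this defines a game, the *budget-aggregation game*. A Nash equilibrium (NE) is a spending recommendation that no citizen wants to depart from.

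With *Leontief utilities*, each agent wants the projects to be funded in certain proportions, and she judges an outcome by the project that lags furthest behind. Brandt et al. (2023, 2025) showed that all NEs then give the same overall distribution, and asked whether it can be computed exactly in polynomial time. Becker et al. (2025, Theorem 5.3) proved that it can.

Their proof starts from the fact that the equilibrium maximizes the product of the utilities. It bounds the encoding length of the maximizer, builds a separation oracle, runs a binary search on the optimal value, and ends with a linear program. Each step of the search calls a theorem of Jain (2007), which rests on the ellipsoid method and simultaneous Diophantine approximation.

**Our contributions.** We prove the same theorem without these tools (Section 4). The algorithm works in rounds. In a round, agents move money away from projects that exceed their caps, and a cap is raised when nobody wants to move. The analysis has three parts.

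- The equilibrium distribution has bounded denominators, so a good approximation determines it (Lemma 4.3).
- One comparison lemma gives uniqueness, the number of raises, and the accuracy of a round (Lemma 4.5).
- If the most recently raised project is always moved to the front of a list, money only travels down the list. This bounds the work between two raises (Lemma 4.6).

Existence, uniqueness, and the bounds on the size of all numbers are proved along the way. The argument also applies to agents with arbitrary positive rational weights, for which Becker et al. give a pseudo-polynomial bound (Section 5).

## 2 Related Work

### 2.1 Computing market equilibria

Read the amount given to a project as its price. The equilibrium condition of Lemma 4.1 then says that every agent buys only goods of maximum value per unit of money, which is the equilibrium condition of a linear Fisher market. This correspondence is not new. Brandt et al. (2025) identify the equilibrium distribution with a Lindahl equilibrium, and Tao and Zheng (2025) give a general duality between Lindahl and Fisher equilibria.

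The theorem, including its weighted version, can therefore be deduced from any exact polynomial-time algorithm for linear Fisher markets. That deduction leaves the work to the market algorithm. The algorithm of Devanur et al. (2008) repeatedly computes tight sets and balanced flows. Orlin (2010) gave a strongly polynomial algorithm and a simpler, weakly polynomial one.

The latter is the simplest complete route that we know from the literature; see Garg et al. (2026) for a detailed account in a more general model. It perturbs the instance, searches a residual network, raises sets of prices up to the next event, augments along paths, repairs the flow between phases, and tracks "abundant" edges. The rounds of our algorithm need none of these steps. We do not improve on Orlin's running times.

### 2.2 Auction and push–relabel algorithms

Our ingredients come from this literature. Raising one price at a time by a fixed factor is the auction method of Garg and Kapoor (2006a), which finds approximate market equilibria. The closest earlier work is Garg and Kapoor (2006b). They bound the error of approximate prices and obtain an exact scaling algorithm for Fisher markets, using price roll-backs and auctions along paths. We know that paper only through its abstract, and we claim no priority for scaling with roll-backs or for error bounds of this kind.

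Moving a relabeled vertex to the front of a list is a device from push–relabel algorithms (Goldberg and Tarjan, 1990). The reachability argument in Lemma 4.5 adapts the usual bound on price changes in those algorithms. See Bertsekas et al. (1997) for the related method for convex costs.

What we add is a combination of these ideas with a short, complete analysis. Agents always spend their whole shares and carry no labels. A single invariant gives both approximate optimality and the direction in which money moves, so the rounds never search for a path or a cycle.

## 3 Model

There is a set $N$ of $n$ agents and a set $A$ of $m$ alternatives. A strategy of agent $i$ is a vector $\delta_i\in\mathbb{R}^A_{\ge0}$ whose entries sum to her *share* $1/n$. A profile $(\delta_i)_{i\in N}$ has the *overall distribution* $\delta=\sum_i\delta_i$. Agent $i$ *funds* $x$ if $\delta_{i,x}>0$. We write $\delta(X)=\sum_{x\in X}\delta_x$ and compare vectors coordinatewise.

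Agent $i$ has rational valuations $v_{i,x}\ge0$, and the set $A_i^+=\{x: v_{i,x}>0\}$ is nonempty.

**Definition 3.1.** For any vector $c\in\mathbb{R}^A_{\ge0}$, the *Leontief utility* of agent $i$ and her set of *critical alternatives* are
$$
u_i(c)=\min_{x\in A_i^+}\frac{c_x}{v_{i,x}},
\qquad
T_{c,i}=\operatorname*{arg\,min}_{x\in A_i^+}\frac{c_x}{v_{i,x}}.
$$

**Definition 3.2.** A profile is a *Nash equilibrium* if no agent $i$ can increase $u_i(\delta)$ by changing only $\delta_i$. Its overall distribution is then an *equilibrium distribution*.

Scaling an agent's valuations does not affect her preferences. We therefore clear denominators and assume that all valuations are integers. Let $V$ be the largest one.

We use one outside result: in a network with rational capacities, a maximum flow can be computed in time polynomial in the binary encoding length of the network (Edmonds and Karp, 1972).

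## 4 Leontief utilities

We begin with two facts from Brandt et al. (2025) and include their proofs. The potential function used for existence goes back to Shmyrev (2009).

**Lemma 4.1.** *A profile is an NE if and only if every agent $i$ funds only alternatives in $T_{\delta,i}$. An NE exists.*

*Proof.* If $i$ funds some $x\notin T_{\delta,i}$, she gains by taking a small amount from $x$ and spreading it over $T_{\delta,i}$. If she funds only critical alternatives, every other strategy takes money from one of them and lowers her utility.

For existence, consider the compact set of profiles in which every agent $i$ funds only alternatives in $A_i^+$. Choose one that minimizes
$$
\sum_{x\in A}\delta_x\ln\delta_x-\sum_{i\in N}\sum_{x\in A_i^+}\delta_{i,x}\ln v_{i,x},
$$
where $0\ln0=0$. If $i$ shifts money from $x$ to $y\in A_i^+$, this function changes at the rate $\ln(\delta_y/v_{i,y})-\ln(\delta_x/v_{i,x})$. The rate is negative, possibly $-\infty$, when $y$ is critical for $i$ and $x$ is not. So the minimizer is an NE. ∎

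The rest of the section proves the theorem of Becker et al.

**Theorem 4.2.** *For Leontief utilities with rational valuations, the equilibrium distribution is unique. This distribution and a Nash equilibrium can be computed exactly in time polynomial in the binary encoding length of the input.*

By Lemma 4.1, alternatives that nobody values receive nothing in an NE, and deleting them does not change the equilibria. We assume that there are none. Every agent can secure positive utility by spreading her share evenly, so every equilibrium distribution is now strictly positive.

Fix an NE $(\delta_i^*)_{i\in N}$ with overall distribution $\delta^*$, and put
$$
B=nmV^m.
$$
Note that $\log B$ is polynomial in the input length.

### 4.1 Recovering an equilibrium from critical alternatives

It suffices to find the critical alternatives at $\delta^*$. The argument by connected components is standard; versions appear in Orlin (2010) and Becker et al. (2025).

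**Lemma 4.3.** *For all $i\in N$ and $x\in A_i^+$, the number $\delta^*_x/v_{i,x}$ is a fraction with denominator at most $B$. In particular, $\delta_x^*\ge1/B$ for all $x$. Given the sets $T_{\delta^*,i}$, one can compute $\delta^*$ and an NE in polynomial time.*

*Proof.* Join each agent $i$ to the alternatives in $T_{\delta^*,i}$, and consider a connected component with agents $N'$ and alternatives $A'$. By Lemma 4.1, $\delta^*(A')=|N'|/n$.

We construct positive integers $(a_x)_{x\in A'}$ proportional to $(\delta_x^*)_{x\in A'}$. Start with $a_z=1$ for one $z\in A'$. Until $A'$ is exhausted, some treated $x$ and some untreated $y$ are critical for the same agent $i$, so that $\delta_y^*/\delta_x^*=v_{i,y}/v_{i,x}$. Set $a_y=a_xv_{i,y}$, and then multiply all earlier numbers by $v_{i,x}$. In the end, every $a_x$ is at most $V^{m-1}$, and
$$
\delta_x^*=\frac{|N'|}{n}\cdot\frac{a_x}{\sum_{y\in A'}a_y}\qquad\text{for all }x\in A'.
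$$
This computes $\delta^*$ and bounds the denominator of $\delta_x^*/v_{i,x}$ by $B$.

Now build a network with arcs of capacity $1/n$ from a source to each agent, of capacity $1$ from each agent $i$ to each $x\in T_{\delta^*,i}$, and of capacity $\delta_x^*$ from each $x$ to a sink. The fixed NE gives a flow of value $1$. Conversely, every flow of value $1$ is an NE by Lemma 4.1. One maximum-flow computation thus yields an NE. ∎

### 4.2 Comparing approximate equilibria

**Definition 4.4.** Let $r\ge1$ and $c\in\mathbb{R}^A_{>0}$. A profile is *$r$-consistent with $c$* if, whenever $i$ funds $x$, we have $x\in A_i^+$ and $c_x/v_{i,x}\le r\,u_i(c)$.

Multiplying $c$ by a positive constant preserves this property. Every NE is $1$-consistent with its own overall distribution.

**Lemma 4.5.** *Let $(\delta_i)_{i\in N}$ be $r$-consistent with $c$, and let $(\delta'_i)_{i\in N}$ be $r'$-consistent with $c'$. Suppose that $\delta_x>\delta'_x$ whenever $c_x>c'_x$. Then $c\le(rr')^{m-1}c'$.*

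*Proof.* Draw an arc $x\to y$ if some agent $i$ funds $x$ in the first profile and $y$ in the second. For such an arc, $c_x/v_{i,x}\le r\,c_y/v_{i,y}$ and $c'_y/v_{i,y}\le r'c'_x/v_{i,x}$. Multiplying these inequalities gives
$$
\frac{c_x}{c'_x}\le rr'\,\frac{c_y}{c'_y}. \tag{1}
$$

Fix $z\in A$, and let $X$ consist of $z$ and all alternatives reachable from it. An agent who funds a member of $X$ in the first profile spends her whole share inside $X$ in the second. Hence $\delta(X)\le\delta'(X)$. So some $y\in X$ has $\delta_y\le\delta'_y$, and therefore $c_y\le c'_y$. Applying (1) along a path of at most $m-1$ arcs from $z$ to $y$ gives $c_z/c'_z\le(rr')^{m-1}$. ∎

### 4.3 Computing an equilibrium

The algorithm keeps a vector $c$ of positive *caps*, which serves as an estimate of $\delta^*$. An alternative $x$ is *overfunded* if $\delta_x>c_x$. The following procedure improves the estimate, using a factor $r>1$.

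> **Round$(c,r)$**
>
> 1. List the alternatives in any order. Every agent $i$ puts her whole share on one alternative in $T_{c,i}$.
> 2. While there is an overfunded alternative, let $x$ be the first one in the list and take one of two steps.
>    - *Shift.* If some agent $i$ funds $x$ although $x\notin T_{c,i}$, she moves the amount $\min\{\delta_{i,x},\,\delta_x-c_x\}$ from $x$ to an alternative in $T_{c,i}$.
>    - *Raise.* Otherwise, multiply $c_x$ by $r$ and move $x$ to the front of the list.
> 3. Return $c/r^m$.

**Lemma 4.6.** *Suppose that the input satisfies $r^{-4m}\delta^*\le c\le\delta^*$. Then Round$(c,r)$ raises each cap at most $5m$ times, stops after $O(nm^3)$ steps, and returns a vector $\hat c$ with $r^{-2m}\delta^*\le\hat c\le\delta^*$.*

*Proof.* Agent $i$ only ever funds alternatives in $A_i^+$. We claim that, throughout the round, if $i$ funds $x$ and $y\in A_i^+$, then
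$$
\frac{c_x}{v_{i,x}}\le
\begin{cases}
c_y/v_{i,y}&\text{if $y$ precedes $x$ in the list},\\
r\,c_y/v_{i,y}&\text{otherwise}.
\end{cases}
\tag{2}
$$
This holds when $i$ puts money on $x$, because $x$ is then critical for her. When $x$ is raised, it was critical for all its funders, and afterwards nothing precedes it, so (2) still holds. When $y\ne x$ is raised, the new cap $c_y$ absorbs the factor $r$. Other raises change neither the two caps nor the relative order of $x$ and $y$. This proves (2). In particular, the current profile is always $r$-consistent with $c$.

*Number of raises.* Once $x$ has been raised, $\delta_x\ge c_x/r$. Indeed, this is true just after each raise of $x$, and a shift out of $x$ leaves $\delta_x\ge c_x$. Now if $c_x/r>\delta_x^*$, then $x$ must have been raised, and so $\delta_x>\delta_x^*$. Apply Lemma 4.5 to the current profile with the vector $c/r$ and the NE with the vector $\delta^*$. It shows that, at all times,
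$$
c\le r^m\delta^*. \tag{3}
$$
Since initially $c\ge r^{-4m}\delta^*$, each cap is raised at most $5m$ times.

*Number of shifts.* If $i$ shifts money from $x$ to $y$, then $c_y/v_{i,y}<c_x/v_{i,x}$, so $y$ comes after $x$ by (2). During a run of consecutive shifts, the position of the first overfunded alternative can therefore only move down the list. While this alternative is $x$, it receives no money, and each shift either removes one of its funders or ends its overfunding. So a run has at most $n$ shifts per alternative, and at most $nm$ in total. As there are at most $5m^2$ raises, the round stops after $O(nm^3)$ steps.

*Accuracy.* When the loop ends, $\delta\le c$. Hence $\delta_x^*>c_x$ implies $\delta_x^*>\delta_x$. Lemma 4.5, now with the NE as the first profile, gives $\delta^*\le r^{m-1}c$. Together with (3), this yields the bounds on $\hat c=c/r^m$. ∎

*Proof of Theorem 4.2.* If $\delta$ and $\delta'$ are equilibrium distributions, Lemma 4.5 with $c=\delta$, $c'=\delta'$, and $r=r'=1$ gives $\delta\le\delta'$. By symmetry, $\delta=\delta'$.

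*The algorithm.* Let
$$
K=\lceil\log_2(4mB^3)\rceil,\qquad r_k=1+B/2^k,\qquad\gamma=\frac1{2B^2}.
$$
Start with $c_x=1/B$ for all $x$. For $k=0,\dots,K$, replace $c$ by the output of Round$(c,r_k)$.

The hypothesis of Lemma 4.6 holds for $k=0$, because $\delta_x^*/r_0\le1/B\le\delta_x^*$. It passes from each round to the next, because $r_k\le r_{k+1}^2$. So the final vector satisfies
$$
0\le\delta_x^*-c_x\le1-r_K^{-2m}<2m(r_K-1)\le\gamma\qquad\text{for all }x\in A.
$$

Let $x\in A_i^+$. Both $c_x/v_{i,x}$ and $u_i(c)$ fall short of their values at $\delta^*$ by an amount in $[0,\gamma)$. Thus $c_x/v_{i,x}-u_i(c)$ differs from $\delta_x^*/v_{i,x}-u_i(\delta^*)$ by less than $\gamma$. By Lemma 4.3, the latter is a difference of two fractions with denominators at most $B$, so it is either $0$ or at least $2\gamma$. Consequently,
$$
T_{\delta^*,i}=\{x\in A_i^+: c_x/v_{i,x}-u_i(c)<\gamma\}.
$$
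From these sets, Lemma 4.3 computes $\delta^*$ and an NE.

*Running time.* The rounds take $O(nm^3K)$ steps in total, and each step needs $O(nm)$ arithmetic operations and comparisons. It remains to bound the size of the numbers. Every cap has the form $B^{-1}\prod_k r_k^{e_k}$ with integers $|e_k|\le5m$. So all caps and shares are integer multiples of $1/Q$, where
$$
Q=B\prod_{k=0}^{K}\bigl(2^k(2^k+B)\bigr)^{5m}.
$$
The same holds for the amounts $\delta_{i,x}$, which arise from caps and shares by sums, differences, and minima. These amounts are at most $1$. Caps are at most $r_0$, since only caps below $1$ are raised. All these numbers therefore have $O(mK^2)$ bits, and $K$ is polynomial in the input length. ∎

## 5 Weighted agents

In a *weighted* budget-aggregation game, the share of agent $i$ is a rational number $w_i>0$, where $\sum_iw_i=1$. Becker et al. treat this case by cloning agents, which takes time polynomial in the least common denominator $D$ of the weights. Our proof gives a bound polynomial in $\log D$. As noted in Section 2.1, such a bound also follows from algorithms for Fisher markets.

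**Theorem 5.1.** *For Leontief utilities with rational valuations and positive rational weights, the equilibrium distribution is unique. This distribution and a Nash equilibrium can be computed exactly in time polynomial in the binary encoding length of the valuations and weights.*

*Proof.* Put $B=DmV^m$. Apart from being positive, the shares enter Section 4 in only two places. In Lemma 4.3, replace $|N'|/n$ by $\sum_{i\in N'}w_i$, which is a multiple of $1/D$, and give the arc from the source to $i$ capacity $w_i$. In the bound on the size of the numbers, the shares are still multiples of $1/Q$, since $D$ divides $B$. The rest is unchanged, and $\log B$ is polynomial in the input length. ∎

## 6 Conclusion

For Leontief utilities with rational data, an exact equilibrium can be found in polynomial time by shifting money, raising caps, and computing one maximum flow. The number of rounds depends on the encoding length of the data, so the algorithm is not strongly polynomial. Orlin's algorithm shows that a strongly polynomial bound is attainable. We do not know whether the two operations used here can be scheduled to attain one.
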